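# Limits of Symmetric View-Independent Preconditioning in the Unmatched Proximal Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The unmatched proximal gradient algorithm filters the gradient without inverting the filter in the proximity step. It can converge for all convex regularizers only under a monotonicity condition. We study how much acceleration this condition permits when one filter must serve several sets of view angles. The setting is continuous parallel-beam tomography on a convex field of view, with Tikhonov weight $\kappa$ and, unless stated otherwise, the Euclidean proximity metric.

Suppose that a symmetric filter meets the condition at $\kappa=0$ for an open set of $m$-view acquisitions. We prove that, unless the field of view is an ellipse, the filter is a combination of the identity, the central reflection and a finite-rank operator. The condition number on complete data then remains at least $c/(m\kappa)$.

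Three further results hold for unweighted data. On a rectangle, proximity metrics of bounded condition number do not improve the order $1/\kappa$. On a polygon, imposing the condition for two suitable single views, at the working value of $\kappa$, already forces the order $\kappa^{-1+\varepsilon}$ for every $\varepsilon>0$. Finally, on every convex field of view, an explicit nonsymmetric filter meets the condition for all acquisitions. On complete data, it approaches its fixed point in $O(\log^2(1/\kappa))$ iterations per digit.

**Index Terms**

Computed tomography, lower bounds, preconditioning, proximal methods, ridge functions.

## I. Introduction

Preconditioning the proximal gradient algorithm (PGA) normally requires computing the proximity operator in the metric given by the inverse of the preconditioner. Savanier, Chouzenoux, Pesquet and Riddell [1] removed this requirement. Their scheme applies an operator $P$ to the gradient and uses an unrelated metric $Q$ in the proximity step. Building on [2], they proved convergence to a fixed point, when one exists, if the preconditioned Hessian is cocoercive in the metric $Q$. Their experiments in computed tomography (CT) meet this hypothesis by inverting the Hessian of the given acquisition with an inner loop. A more attractive option, raised in [1, Appendix A], is a precomputed image filter such as the cone filter [3]–[5]. Such a filter is symmetric and does not depend on the view angles. This raises the question of whether any filter with these two properties can satisfy the hypothesis of [1] and still accelerate PGA.

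We answer this question in the continuous parallel-beam model. Our contributions are (*i*) a rigidity theorem for symmetric filters on every convex field of view other than an ellipse, (*ii*) lower bounds on the condition number, which match or nearly match the dependence on $\kappa$ of PGA without preconditioning, and (*iii*) a nonsymmetric filter whose iteration count is polylogarithmic. It was noted in [1] that $P$ need not be symmetric. Our results show that, on a square image, a filter serving all acquisitions must use this freedom to improve the exponent of $\kappa$.

Section II describes the model and shows that monotonicity cannot be dispensed with. Section III establishes the lower bounds, Section IV gives the examples, and Section V concludes. Earlier work is discussed in Appendix A.

## II. Unmatched PGA in tomography

*a) Notation:* The field of view $\Omega\subset\mathbb R^2$ is nonempty, bounded, open and convex, with centroid $0$. Images belong to $L^2(\Omega)$ and are extended by zero. All operators on this space are bounded, and *symmetric* means self-adjoint. A *metric* is a symmetric, positive, invertible operator $Q$. We write $\|f\|_Q^2=\langle f,Qf\rangle$ and $\operatorname{cond}Q=\|Q\|\,\|Q^{-1}\|$. An operator $L$ is monotone if $\langle Lf,f\rangle\ge0$ for all $f$, and cocoercive if $\langle Lf,f\rangle\ge\eta\|Lf\|^2$ for some $\eta>0$ and all $f$.

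The polynomials of degree at most $k$ on $\Omega$ form the space $\Pi_k$, with $\Pi_{-1}=\{0\}$. If $\Omega=-\Omega$, we set $Jf(x)=f(-x)$. Positive constants $c$ and $C$ may change from line to line and, unless stated otherwise, depend only on $\Omega$.

*b) Model:* For a unit vector $\theta$, the projector and the backprojector are
$$H_\theta f(s)=\int f(s\theta+t\theta^\perp)\,dt,\qquad H_\theta^*h(x)=h(x\cdot\theta).$$
The chord length $\ell_\theta=H_\theta1$ is positive and concave on $I_\theta=\{x\cdot\theta:x\in\Omega\}$. The chord average $E_\theta=H_\theta^*\ell_\theta^{-1}H_\theta$ is the orthogonal projection onto the space $\mathcal R_\theta$ of *ridge functions* $h(x\cdot\theta)$.

One view has Hessian $N_\theta=H_\theta^*W_\theta H_\theta$. We consider *unweighted data*, $W_\theta=1$, as in the experiments of [1] up to a scalar factor, and *chord weights*, $W_\theta=1/\ell_\theta$.

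An acquisition is a probability measure $\mu$ on the circle $\mathbb S^1$, and $M_\mu=\int N_\theta\,d\mu(\theta)$. A tuple $\Theta\in(\mathbb S^1)^m$ is identified with its empirical measure. For *complete data*, $\mu$ is uniform and we write $M$ for $M_\mu$. In the unweighted case, the Fourier slice theorem [6] gives
$$Mf(x)=\frac1\pi\int_\Omega\frac{f(x')}{|x-x'|}\,dx',\qquad \langle Mf,f\rangle=\frac1{2\pi^2}\int\frac{|\hat f(\xi)|^2}{|\xi|}\,d\xi. \tag{1}$$
This operator is compact and injective, and it is bounded from $L^2(\Omega)$ to $H^1(\Omega)$. With chord weights, $\langle Mf,f\rangle$ is at least the quadratic form in (1) divided by $\operatorname{diam}\Omega$.

Given backprojected data $z$, a weight $\kappa\ge0$ and a proper lower semicontinuous convex function $g$, the reconstruction problem is
$$\underset{f}{\text{minimize}}\ \ \tfrac12\langle (M_\mu+\kappa)f,f\rangle-\langle z,f\rangle+g(f). \tag{2}$$

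*c) Stability:* With step size $\gamma>0$ and relaxation parameters $\lambda_n\ge0$, the scheme of [1] is
$$f_{n+1}=(1-\lambda_n)f_n+\lambda_n\operatorname{prox}^Q_{\gamma g}\big(f_n-\gamma P((M_\mu+\kappa)f_n-z)\big), \tag{3}$$
where $\operatorname{prox}^Q_{\gamma g}(f)$ minimizes $\gamma g+\frac12\|\cdot-f\|_Q^2$.

**Definition II.1** The pair $(P,Q)$ is *stable at* $(\mu,\kappa)$ if $QP(M_\mu+\kappa)$ is monotone. For $m\ge1$, it is *$m$-stable* if it is stable at $(\Theta,0)$ for every $\Theta$ in some nonempty open subset of $(\mathbb S^1)^m$.

Thus $m$-stability only asks the filter to tolerate arbitrarily small perturbations of one set of $m$ angles. Stability is Condition (15) of [1], and it is weaker than cocoercivity. No convergence theorem covering all regularizers can do without it.

**Proposition II.2** *If $(P,Q)$ is not stable at $(\mu,\kappa)$, there are $g$, $z$ and $f_0$ such that (2) has a unique solution, while $\|f_n\|\to\infty$ for every $\gamma>0$ whenever $\sum_n\lambda_n=\infty$.*

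*Proof.* Choose $v$ with $\|v\|_Q=1$ and $a=-\langle QP(M_\mu+\kappa)v,v\rangle>0$. Let $g$ be the indicator function of $\mathbb Rv$, let $z=0$, and let $f_0=v$. Since $(M_\mu+\kappa)v\neq0$, the only solution to (2) is $0$. Iteration (3) reads $f_{n+1}=(1+\lambda_n\gamma a)f_n$. □

*d) Speed:* For $\kappa>0$ and a metric $P$, let $\chi_\kappa(P)$ be the ratio of the supremum to the infimum of
$$\frac{\langle(M+\kappa)f,f\rangle}{\langle P^{-1}f,f\rangle},\qquad f\ne0. \tag{4}$$
This is the ratio of the extreme spectral values of $P(M+\kappa)$. For complete data, $g=0$ and constant parameters, the linear part of (3) has spectral radius at least $(\chi_\kappa-1)/(\chi_\kappa+1)$. Each digit of accuracy therefore costs at least of order $\chi_\kappa$ iterations in the worst case.

If $P$ is symmetric but is not a metric, this spectral radius is at least $1$, and we set $\chi_\kappa(P)=\infty$. Without preconditioning, $\chi_\kappa(\mathrm{Id})\le1+\|M\|/\kappa$.

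## III. Lower bounds for symmetric filters

### A. Structure of stable pairs

Let $\mathcal R_\Theta$ be the closure of $\mathcal R_{\theta_1}+\dots+\mathcal R_{\theta_m}$. For both weightings, $\mathcal R_\Theta=(\operatorname{Ker}M_\Theta)^\perp$, which is the closure of the range of $M_\Theta$.

Suppose that $BM_\Theta$ is monotone and $M_\Theta v=0$. Then $\langle BM_\Theta f,f+av\rangle\ge0$ for all real $a$, so $BM_\Theta f\perp v$. Hence, if $(P,Q)$ is $m$-stable, $B=QP$ satisfies
$$B\mathcal R_\Theta\subset\mathcal R_\Theta\quad\text{for all }\Theta\text{ in a nonempty open subset of }(\mathbb S^1)^m. \tag{5}$$

**Lemma III.1** *Let $B$ satisfy (5).*

*(i) For $k\ge m-1$, $B\Pi_k\subset\Pi_k$. For $k\ge m$, there is a number $b_k$ such that $(B-b_k)\Pi_k\subset\Pi_{k-1}$.*

*(ii) Fix any $\theta$, and let $\mathcal H_j=L^2(I_\theta,\ell_\theta^{2j+1}ds)$. For $j\ge m$, there are operators $T_j$ on $\mathcal H_j$, of norm at most $\|B\|$, which map polynomials to polynomials and satisfy $T_j1=b_j$ and*
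$$(T_jh)'=T_{j+1}h'\quad\text{for every polynomial }h. \tag{6}$$

*(iii) If $B$ is symmetric, so are the $T_j$. Moreover, (6) also holds for $j=m-1$, with a bounded symmetric $T_{m-1}$ that preserves polynomials.*

*Proof.* (i) We may assume that the open set is a product of arcs. The operator $\partial_{\theta_1^\perp}\cdots\partial_{\theta_m^\perp}$ annihilates $\mathcal R_\Theta$ in the sense of distributions, so it annihilates $B(x\cdot\theta_1)^k$. This relation is multilinear in $\theta_2,\dots,\theta_m$, and each arc spans $\mathbb R^2$. Therefore
$$\partial_{\theta^\perp}B(x\cdot\theta)^k\in\Pi_{m-2}$$
for $\theta$ in the first arc. The left-hand side is a homogeneous polynomial in $\theta$, so the inclusion holds for all $\theta\in\mathbb R^2$.

Take any orthonormal coordinates $(s,t)$. Set $e_{a,i}=s^at^i/(a!\,i!)$, with $e_{a,i}=0$ if an index is negative. Choosing $\theta=(1,\tau)$ and comparing powers of $\tau$ gives $\partial_tBe_{a,i}-\partial_sBe_{a+1,i-1}\in\Pi_{m-2}$ for all integers $a,i$. By differentiating and iterating, we obtain
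$$\partial_s^p\partial_t^qBe_{a,i}=\partial_s^{p+q}Be_{a+q,i-q}=\partial_t^{p+q}Be_{a-p,i+p}\qquad(p+q\ge m). \tag{7}$$
This expression vanishes if $p>a$ or $q>i$. Hence, for $k\ge m-1$, all derivatives of order $k+1$ vanish on $B\Pi_k$. If $a+i=k\ge m$, the only derivative of order $k$ of $Be_{a,i}$ that can be nonzero is $\partial_s^a\partial_t^iBe_{a,i}=\partial_s^kBe_{k,0}$. This constant is $b_k$.

(ii) Let $s=x\cdot\theta$, and let $\mathcal F_j$ consist of the polynomials of degree at most $j$ in $t$. By (7), $B\mathcal F_j\subset\mathcal F_j$ for $j\ge m-1$. For these $j$, define
$$S_jh=\partial_t^jB\big(h(s)t^j/j!\big).$$
This is a polynomial in $s$, and (7) gives $(S_jh)'=S_{j+1}h'$.

The component of $h(s)t^j$ orthogonal to $\mathcal F_{j-1}$ is $h(s)$ times the monic Legendre polynomial of degree $j$ on the chord at $s$. Indeed, the lower coefficients of that polynomial are bounded functions of $s$, which polynomials approximate in $L^2$. The squared norm of this component is a constant multiple of $\int h^2\ell_\theta^{2j+1}ds$. For $j\ge m$, the operator $T_j=S_j$ is thus unitarily equivalent to the compression of $B$ to $\overline{\mathcal F_j}\ominus\overline{\mathcal F_{j-1}}$.

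(iii) Compressions preserve symmetry. For $j=m-1$, replace $\mathcal F_{m-2}$ by $\mathcal F_{m-2}+\mathbb Rt^{m-1}$. This is the space of polynomials annihilated by $\partial_t^m$ and $\partial_s\partial_t^{m-1}$, and it is $B$-invariant by (7). The argument in (ii) shows that $S_{m-1}$ induces a bounded symmetric operator on $\mathcal H_{m-1}$ modulo constants. Define $T_{m-1}h$ as $S_{m-1}h$ minus its mean in $\mathcal H_{m-1}$. □

### B. Rigidity

The next lemma, proved in Appendix B, is the main step.

**Lemma III.2** *Let $\ell$ be positive and concave on a bounded open interval $I$, with $\ell^2\le C\operatorname{dist}(\cdot,\partial I)$ for some $C$. For $j\ge m-1$, let $T_j$ be bounded symmetric operators on $L^2(I,\ell^{2j+1}ds)$ that preserve polynomials and satisfy (6). Set $b_j=T_j1$.*

*(i) If $b_{j+2}\neq b_j$ for some $j\ge m$, then $\ell^2$ is a quadratic polynomial.*

*(ii) If $b_{j+2}=b_j\ne b_{j+1}$ for all $j\ge m$, then $\ell$ is symmetric about the midpoint of $I$.*

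**Theorem III.3** *Assume that $\Omega$ is not an ellipse, and take either weighting. If $P$ is symmetric and $(P,\mathrm{Id})$ is $m$-stable, then $P\Pi_{m-1}\subset\Pi_{m-1}$ and, for some numbers $a$ and $b$,*
$$P=a\,\mathrm{Id}+bJ\quad\text{on }\Pi_{m-1}^\perp.$$
*The term $bJ$ is absent unless $\Omega=-\Omega$.*

*Proof.* By Lemma III.1(i) and symmetry, $P$ acts as $b_k$ on $\Pi_k\ominus\Pi_{k-1}$ for $k\ge m$.

We first check that $\ell_\theta$ satisfies the hypothesis of Lemma III.2 for almost every $\theta$. By Alexandrov's theorem, a convex function has a second-order expansion almost everywhere [7]. The support function of $\Omega$ therefore has one at $\pm\theta$ for almost every $\theta$. Write $I_\theta=(\alpha,\beta)$. Since the support function grows linearly, there are $t_0$ and $C_\theta$ such that
$$s+\tau t\le\beta+t_0\tau+C_\theta\tau^2\qquad\text{for all }(s,t)\in\Omega,\ \tau\in\mathbb R.$$
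Optimizing over $\tau$ gives $(t-t_0)^2\le4C_\theta(\beta-s)$, whence $\ell_\theta(s)^2\le16C_\theta(\beta-s)$. The endpoint $\alpha$ is treated in the same way.

Suppose that $b_{j+2}\ne b_j$ for some $j\ge m$. By Lemma III.2(i), $\ell_\theta/|\Omega|$ is a semicircle density for almost every $\theta$. Its mean is zero, so its variance is $\beta^2/4$, that is,
$$\beta^2=\frac4{|\Omega|}\int_\Omega(x\cdot\theta)^2dx.$$
By continuity, the squared support function is a quadratic form. Then $\Omega$ is an ellipse, contrary to our assumption.

Hence $(b_k)_{k\ge m}$ has period two. If it is constant, the proof is complete. Otherwise, Lemma III.2(ii) shows that $\ell_\theta$ is symmetric about its mean $0$ for almost every $\theta$, so $\Omega=-\Omega$. Then $J$ acts as $(-1)^k$ on $\Pi_k\ominus\Pi_{k-1}$, which gives the stated form. □

For example, a band-limited cone filter restricted to $\Omega$ is compact and injective, so it does not have this form. If $\Omega$ is not an ellipse and $Q=\mathrm{Id}$, then for every $m$ this filter is unstable for a dense set of tuples $\Theta$. For each such $\Theta$, Proposition II.2 applies at $\kappa=0$ and at all sufficiently small $\kappa>0$.

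The scheme (3) also allows other proximity metrics. On a rectangle, this freedom changes little.

**Theorem III.4** *Let $\Omega$ be a rectangle, with either weighting. For all $m\ge1$ and $q\ge1$, there is $k_0=k_0(\Omega,m,q)\ge m$ with the following property. If $P$ is symmetric, $\operatorname{cond}Q\le q$ and $(P,Q)$ is $m$-stable, then the numbers $b_k$ associated with $B=QP$ satisfy $b_{k+2}=b_k$ for all $k\ge k_0$.*

The proof is given in Appendix C.

### C. Condition numbers

**Corollary III.5** *Let $P$ be symmetric, let $(P,Q)$ be $m$-stable, and let $\kappa>0$.*

*(i) If $\Omega$ is not an ellipse and $Q=\mathrm{Id}$, then $\chi_\kappa(P)\ge c/(m\kappa)$ for either weighting.*

*(ii) If $\Omega$ is a rectangle, the data are unweighted and $\operatorname{cond}Q\le q$, then $\chi_\kappa(P)\ge c/(q\,k_0\,\kappa)$, with $k_0$ as in Theorem III.4.*

*Proof.* We may assume that $P$ is a metric. In case (i), set $k_0=m$.

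The operator $QP$ is symmetric for $\langle\cdot,Q^{-1}\cdot\rangle$. Let $\mathcal V_k$ be the orthogonal complement of $\Pi_{k-1}$ in $\Pi_k$ for this product, so that $QP=b_k$ on $\mathcal V_k$ for $k\ge m$. Let $\mathcal E_+$ and $\mathcal E_-$ be the closed spans of the spaces $Q^{-1}\mathcal V_k$ over even and odd $k\ge k_0$, respectively. They are $Q$-orthogonal, and their sum is $\Pi_{k_0-1}^\perp$. On $\mathcal E_\pm$, we have $P^{-1}=Q/b_\pm$ for a constant $b_\pm>0$.

Place $k_0^2+1$ disjoint translates of a smooth bump of diameter $c/k_0$ in $\Omega$. Since $\dim\Pi_{k_0-1}\le k_0^2$, some nonzero combination $f$ is orthogonal to $\Pi_{k_0-1}$. It satisfies $\|\nabla f\|\le Ck_0\|f\|$. By (1) and Jensen's inequality, $\langle Mf,f\rangle\ge c\|f\|^2/k_0$.

Write $f=f_++f_-$ with $f_\pm\in\mathcal E_\pm$. Then
$$\langle Mf,f\rangle\le2\sum_\pm\langle Mf_\pm,f_\pm\rangle,\qquad\|f\|_Q^2=\sum_\pm\|f_\pm\|_Q^2.$$
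For one of the two signs, the supremum of (4) is therefore at least $c\,b_\pm/(k_0\|Q\|)$.

It remains to see that, for both signs, the infimum of (4) is at most $b_\pm\kappa\|Q^{-1}\|$. For unweighted data, this holds because $M$ is compact and $\mathcal E_\pm$ is infinite-dimensional.

For chord weights and $Q=\mathrm{Id}$, Theorem III.3 shows that $\operatorname{Ker}(P-b_\pm)$ contains an infinite-dimensional space of functions supported in a small disc about $0$. The chords meeting this disc have length bounded below. The form $\langle Mf,f\rangle$ is dominated there by a multiple of the unweighted one, and the same argument applies. □

### D. Stability at the working value of $\kappa$

The preceding results use stability at $\kappa=0$, which forces the exact invariance (5). One may hope that the Tikhonov term leaves room for a better filter. On a polygon, it does not improve the exponent for a filter that serves all acquisitions.

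**Theorem III.6** *Let $\Omega$ be a convex polygon, and let the data be unweighted. Let $\theta_1\ne\theta_2$ be such that $x\cdot\theta_1$ and $x\cdot\theta_2$ have the same unique minimizer on $\overline\Omega$. For every $\varepsilon\in(0,1)$, there is $c=c(\Omega,\theta_1,\theta_2,\varepsilon)>0$ with the following property. If $\kappa\in(0,1]$, $P$ is symmetric, and $(P,\mathrm{Id})$ is stable at $(\delta_{\theta_1},\kappa)$ and at $(\delta_{\theta_2},\kappa)$, then*
$$\chi_\kappa(P)\ge c\,\kappa^{-1+\varepsilon}.$$

The proof, given in Appendix D, builds a product of operators that are nonexpansive in the metric $P^{-1}$. This product carries an image concentrated at a vertex to an image of fixed size.

## IV. Stable filters that accelerate

*a) Ellipses:* The exception in Theorem III.3 and Corollary III.5(i) is necessary, as follows from classical facts. On the disc with chord weights, each $E_\theta$ preserves each $\Pi_k$, and $M$ acts as $1/(k+1)$ on $\Pi_k\ominus\Pi_{k-1}$ (see [8] and [9, Section 3.2]). Hence $P=(M+\kappa)^{-1}$ commutes with every $M_\mu$. The pair $(P,\mathrm{Id})$ is therefore stable for all acquisitions and all Tikhonov weights, and $\chi_\kappa(P)=1$.

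A linear change of variables carries chord averages to chord averages. It changes the uniform measure on directions by a density bounded above and below. On any ellipse with chord weights, the transported filter is thus always stable and satisfies $\chi_\kappa(P)\le C$.

*b) A nonsymmetric filter:* A zoom about a point of $\Omega$ maps ridge functions to ridge functions, and it never reads values outside $\Omega$. Choose three noncollinear points $a_1,a_2,a_3\in\Omega$. For $\kappa\in(0,1]$, set
$$Z_{r,i}f(x)=(1-r)f\big((1-r)x+ra_i\big),\qquad P_\kappa=\sum_{i=1}^3\int_{\kappa/4}^{1/2}(\mathrm{Id}-Z_{r,i})\,\frac{dr}{r^2}. \tag{8}$$
In the rest of this section, constants may also depend on the points $a_i$.

**Theorem IV.1** *Let the data be unweighted, let $Q=\mathrm{Id}$, and let $\kappa\in(0,1]$.*

*(i) For every acquisition $\mu$ and every $\kappa'\ge0$, the operator $P_\kappa(M_\mu+\kappa')$ is cocoercive.*

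*(ii) The operator $L=P_\kappa(M+\kappa)$ satisfies $\langle Lf,f\rangle\ge c\|f\|^2$ and $\|L\|\le C\log(2/\kappa)$.*

*(iii) There is a step size such that, for complete data, $P=P_\kappa$, $\lambda_n=1$ and every $g$ and $z$, Iteration (3) is a contraction with factor at most $1-c/\log^2(2/\kappa)$.*

*Proof.* Define
$$\Phi(\xi)=\sum_{i<j}\int_{\kappa/4}^{1/2}\sin^2\Big(\frac{r\,\xi\cdot(a_i-a_j)}2\Big)\frac{dr}{r^2}.$$
For some pair $(i,j)$, we have $\sigma=|\xi\cdot(a_i-a_j)|\ge c|\xi|$. Restrict the corresponding integral to $[\frac14,\frac12]$ if $\sigma\le4$, to $[\frac1\sigma,\frac2\sigma]$ if $4\le\sigma\le4/\kappa$, and to $[\frac\kappa4,\frac\kappa2]$ otherwise. This gives
$$\Phi(\xi)\ge c\min\{|\xi|^2,|\xi|,1/\kappa\}. \tag{9}$$

The formula for $Z_{r,i}$ defines a unitary operator on $L^2(\mathbb R^2)$. With norms taken in that space,
$$\langle(\mathrm{Id}-Z_{r,i})f,f\rangle=\tfrac12\|f-Z_{r,i}f\|^2,\qquad \|Z_{r,i}f-Z_{r,j}f\|=\|f(\cdot+ra_i)-f(\cdot+ra_j)\|.$$
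The first identity and the Cauchy–Schwarz inequality show that $P_\kappa$ is cocoercive. Both identities, with the triangle inequality and Plancherel's theorem, give
$$\langle P_\kappa f,f\rangle\ge c\int\Phi(\xi)|\hat f(\xi)|^2d\xi. \tag{10}$$

Since $\Omega$ is convex, $Z_{r,i}H_\theta^*=\sqrt{1-r}\,H_\theta^*U_{r,i}$ on $\Omega$, where
$$U_{r,i}h(s)=\sqrt{1-r}\;h\big((1-r)s+r\,a_i\cdot\theta\big)$$
is unitary on $L^2(\mathbb R)$. With $h=H_\theta f$ and $r\le\frac12$,
$$\langle(\mathrm{Id}-Z_{r,i})N_\theta f,f\rangle=\|h\|^2-\sqrt{1-r}\,\langle U_{r,i}h,h\rangle\ge\tfrac r2\|h\|^2+\tfrac13\|h-U_{r,i}h\|^2.$$
Comparing two centers as before, and using $\hat h(\sigma)=\hat f(\sigma\theta)$, we get
$$\langle P_\kappa N_\theta f,f\rangle\ge c\int_{\mathbb R}\big(1+\Phi(\sigma\theta)\big)|\hat f(\sigma\theta)|^2d\sigma. \tag{11}$$

(i) By (11), $\langle P_\kappa M_\mu f,f\rangle\ge c\langle M_\mu f,f\rangle\ge c\|M_\mu f\|^2$. Since $P_\kappa$ is bounded, $P_\kappa M_\mu$ is cocoercive. Adding $\kappa'P_\kappa$ preserves cocoercivity.

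(ii) Average (11) over $\theta$ and add $\kappa$ times (10). By (9),
$$\langle Lf,f\rangle\ge c\int\Big(\frac{1+\Phi(\xi)}{|\xi|}+\kappa\Phi(\xi)\Big)|\hat f(\xi)|^2d\xi\ge c\|f\|^2.$$
For the upper bound, (8) gives $\|\kappa P_\kappa\|\le24$. Integration along the segments from $x$ to $(1-r)x+ra_i$ gives $\|F-Z_{r,i}F\|_{L^2(\Omega)}\le Cr\|F\|_{H^1(\Omega)}$. Taking $F=Mf$ yields $\|P_\kappa M\|\le C\int_{\kappa/4}^{1/2}dr/r=C\log(2/\kappa)$.

(iii) With $c$ as in (ii), take $\gamma=c/\|L\|^2$. Then $\|\mathrm{Id}-\gamma L\|^2\le1-c^2/\|L\|^2$, and the proximity operator is nonexpansive. □

As in [1], the limit is the fixed point of (3). It solves (2) when $g=0$, but it differs from the minimizer in general.

## V. Conclusion

Consider a square image, unweighted data, $Q=\mathrm{Id}$ and constant parameters, and require stability for all acquisitions at the working value of $\kappa$. On complete data, every symmetric filter needs at least of order $\kappa^{-1+\varepsilon}$ iterations per digit in the worst case, whereas the filter (8) needs $O(\log^2(1/\kappa))$. With chord weights and stability required at $\kappa=0$, ellipses are the only convex fields of view on which a symmetric filter improves the order $1/\kappa$.

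These statements concern the continuous model and convergence for all convex regularizers. They do not assert divergence for a particular penalty such as total variation. Nor do they restrict a preconditioner used for one exactly known acquisition, or the ramp filter, which acts on the sinogram. It remains open whether the logarithms in Theorem IV.1 are necessary, and whether Theorem III.4 extends to all convex domains other than ellipses.

## Appendix A
## Relation to earlier work

The sufficiency of cocoercivity for (3) is due to [1], [2]. Divergence caused by an unmatched backprojector is well known for linear iterations [10], and Proposition II.2 is an elementary counterpart. Fourier preconditioners for tomography appear in [3], [4], and [5] discusses both the cone filter and preconditioners built for a given acquisition. We know of no earlier lower bound covering all symmetric view-independent filters.

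The diagonalization on the disc used in Section IV-a is classical [8]. Monard [9] extended it to geodesic discs of constant curvature through intertwining differential operators, and asked on which surfaces such relations hold. Theorem III.3 settles a related question for flat convex domains and bounded symmetric operators on unweighted $L^2$.

Other tomographic properties also single out ellipses [11]–[13]. The closest result is Agranovsky's [11], which assumes a smooth algebraic boundary and that a power of the chord length is a polynomial. The passage from semicircular projections to an ellipse in the proof of Theorem III.3 is his moment argument. Here the quadratic form of $\ell_\theta^2$ is a conclusion, and no regularity beyond convexity is assumed.

When the $b_j$ are pairwise distinct, Lemma III.2(i) essentially reduces to the Sonine–Hahn theorem on orthogonal polynomials with orthogonal derivatives [14]. Our version needs only one inequality $b_{j+2}\neq b_j$. Identity (12) below is a weak form of the one-dimensional Bochner formula.

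Appendix D uses the nonexpansiveness of Cayley transforms, familiar from Peaceman–Rachford splitting [15], and the classical geometry of two projections [16]. Formula (8) resembles a truncated fractional derivative of Marchaud–Hadamard type [17].

## Appendix B
## Proof of Lemma III.2

Set $u=\ell^2$ and $\rho_i=u^{i+1/2}$, and let $\langle\cdot,\cdot\rangle_i$ be the scalar product of $\mathcal H_i=L^2(I,\rho_i\,ds)$. Note that $\mathcal H_i\subset\mathcal H_{i+1}$. Concavity gives $|\ell'|\le\ell/\operatorname{dist}(\cdot,\partial I)$, so $u'$ is bounded. Moreover, $u$ vanishes at both ends of $I$.

*a) Spectral projections:* Let $V_i$ be the space of locally absolutely continuous $h\in\mathcal H_i$ with $h'\in\mathcal H_{i+1}$, with the graph norm. Polynomials are dense in $V_i$. To see this, place the origin at a maximum of $\ell$. For $\frac12\le\lambda<1$ we have $\ell(s)\le\ell(\lambda s)$, so the maps $h\mapsto h(\lambda\,\cdot)$ are uniformly bounded on each $\mathcal H_i$. They converge strongly to the identity as $\lambda\to1$. They also send $V_i$ into $H^1(I)$, where polynomials are dense.

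By (6) and symmetry, the orthogonal polynomial of degree $k$ in $\mathcal H_i$ is an eigenvector of $T_i$ with eigenvalue $b_{i+k}$. Fix $j\ge m$, and let $K_i$ be the orthogonal projection onto $\mathcal K_i=\operatorname{Ker}(T_i-b_j)$. On polynomials of bounded degree, $K_i$ and $K_{i+1}$ are given by the same polynomial in $T_i$ and $T_{i+1}$. By (6) and density, $K_i$ is bounded on $V_i$ and
$$(K_ih)'=K_{i+1}h'\qquad(h\in V_i).$$

For $i\ge m$ and a polynomial $y$, define the bounded function
$$D_i^*y=-(\rho_iy)'/\rho_{i-1}=-uy'-(i+\tfrac12)u'y.$$
For polynomials $h$, we have $\langle D_i^*y,h\rangle_{i-1}=\langle y,h'\rangle_i$. It follows that $K_{i-1}D_i^*y=D_i^*K_iy$.

*b) An orthogonality relation:* For $i\ge m\geq 1$, set
$$\omega_i(h)=-\int(h\rho_i)'u'\,ds=-\langle h',u'/u\rangle_{i+1}-(i+\tfrac12)\langle h,u'^2/u\rangle_i.$$
This functional is continuous on $V_i$, because $u'$ is bounded and $\int|u'|u^{-1/2}=2\int|\ell'|<\infty$. For polynomials $y$ and $h$, expanding the product gives
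$$\langle D_i^*y,D_i^*h\rangle_{i-1}=\langle y',h'\rangle_{i+1}-(i+\tfrac12)\,\omega_i(yh). \tag{12}$$
If $y\in\mathcal K_i$ and $h\perp\mathcal K_i$, both scalar products vanish. By density,
$$\omega_i(yh)=0\quad\text{for every polynomial }y\in\mathcal K_i\text{ and every }h\in V_i\cap\mathcal K_i^\perp. \tag{13}$$

*c) Proof of (i):* Assume that $b_{j+2}\ne b_j$. Then $1\in\mathcal K_j$ and $1\perp\mathcal K_{j+2}$. Since $u'$ is a multiple of $D_{j+2}^*1$, we have $u'\perp\mathcal K_{j+1}$. Hence $(K_ju)'=0$, and $K_ju$ is the mean $\bar u>0$ of $u$ in $\mathcal H_j$.

Let $y\in\mathcal K_j$ be a polynomial, so that $y'\in\mathcal K_{j+1}$. Applying (13) with $h=u-\bar u$ gives
$$\bar u\,\omega_j(y)=\omega_j(yu)=-\langle y',u'\rangle_{j+1}-(j+\tfrac32)\langle y,u'^2\rangle_j=-(j+\tfrac32)\langle y,u'^2\rangle_j.$$
On the other hand, (13) with $y=1$ shows that $\omega_j$ vanishes on $V_j\cap\mathcal K_j^\perp$. Consequently,
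$$\omega_j(h)=\langle h,v\rangle_j\quad(h\in V_j),\qquad\text{where }v=-(j+\tfrac32)\,\bar u^{-1}K_j(u'^2).$$
Taking $h=\varphi/\rho_j$ with $\varphi\in C_c^\infty(I)$ shows that $u''=v\in\mathcal H_j$ in the sense of distributions. In particular, $u'\in V_{j+1}$.

We may now apply (13) with $i=j+1$ and $h=u'$. For every polynomial $y\in\mathcal K_{j+1}$, an integration by parts gives
$$0=\omega_{j+1}(yu')=-\tfrac12\int(y\rho_{j+1})'u'^2\,ds=\tfrac12\langle D_{j+1}^*y,u'^2\rangle_j.$$
The boundary terms vanish because $u'$ is bounded. Since $K_jD_{j+1}^*=D_{j+1}^*K_{j+1}$, we obtain $\langle D_{j+1}^*y,v\rangle_j=0$ for *all* polynomials $y$, and by continuity for all $y\in H^1(I)$. Taking $y=\varphi/\rho_{j+1}$ gives $v'=0$. Thus $u''$ is constant.

*d) Proof of (ii):* Take $j=m$. We claim that $u^r\in\mathcal K_i$ for all integers $r\ge0$ and all $i\in\{m,m+2,\dots\}$. This holds for $r=0$. Assume it for $r$, and let $h\perp\mathcal K_{i+1}$ be a polynomial. Then
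$$0=\langle h',u^r\rangle_{i+2}=-(r+i+\tfrac52)\langle h,u^ru'\rangle_{i+1}.$$
Hence $(u^{r+1})'\in\mathcal K_{i+1}$, so $u^{r+1}-K_iu^{r+1}$ is constant. This constant is orthogonal to $1\in\mathcal K_i$, so it is zero. The claim follows.

The first-degree orthogonal polynomial $s-\bar s$ of $\mathcal H_m$ has eigenvalue $b_{m+1}\ne b_m$. Therefore $\int(s-\bar s)F(u)\rho_m\,ds=0$ for all polynomials $F$, and thus for all bounded Borel functions $F$. Take $F(u)=u^{-m-1/2}\mathbf 1_{\{u>a\}}$ with $a>0$. Every nonempty interval $\{u>a\}$ is then centered at $\bar s$, which proves the symmetry. □

## Appendix C
## Proof of Theorem III.4

The operator $B=QP$ is symmetric for $\langle\cdot,Q^{-1}\cdot\rangle$. Its spectral projections preserve every closed $B$-invariant subspace, so they satisfy (5). Their norms on $L^2(\Omega)$ are at most $\sqrt q$. If $b_{k+2}\ne b_k$, the projection associated with the eigenvalue $b_k$ has, in Lemma III.1(i), coefficient $1$ in degree $k$ and coefficient $0$ in degree $k+2$.

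Suppose that the theorem fails. Then such projections exist for a sequence $k_n\to\infty$. Apply Lemma III.1(ii) to them, with $\theta$ parallel to a side. Since $\ell_\theta$ is constant, all the resulting operators $T^{(n)}_j$ have norm at most $\sqrt q$ on the same space $L^2(I)$, where $I=(-d,d)$.

Along a subsequence, $T^{(n)}_{k_n+j}$ converges in the weak operator topology to an operator $S_j$, for every $j\in\mathbb Z$. We have $\|S_j\|\le\sqrt q$ and $(S_jh)'=S_{j+1}h'$ for $h\in H^1(I)$. The constants $\beta_j=S_j1$ satisfy $\beta_0=1$ and $\beta_2=0$. We reach a contradiction by showing that $(\beta_j)$ has period two. Constants below are independent of $j$, $s$ and $\tau$.

For real $\tau$, set $F_j(\tau,s)=(S_je^{\mathrm i\tau\cdot})(s)$. Then $\partial_sF_j=\mathrm i\tau F_{j+1}$, and the Sobolev embedding gives $|F_j(\tau,s)|\le C(1+|\tau|)$ on $[-d,d]$. By Taylor's formula,
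$$F_j(\tau,0)=\sum_{r\ge0}\frac{(-\mathrm i\tau s)^r}{r!}F_{j+r}(\tau,s).$$
Let $A(\omega)=\sum_ja_je^{\mathrm ij\omega}$ be smooth, with compact support in $(0,\pi)$ or in $(-\pi,0)$. Then
$$\sum_ja_jF_j(\tau,0)=\sum_j\tilde a_jF_j(\tau,s),\qquad\text{where }\sum_j\tilde a_je^{\mathrm ij\omega}=A(\omega)\exp(-\mathrm i\tau se^{\mathrm i\omega}).$$
The exponential has modulus $e^{\tau s\sin\omega}$. Choose $s=\pm d$ so that $\tau s\sin\omega\le0$ on the support of $A$. Bounding the sum of the moduli of the Fourier coefficients by the $C^1$ norm, we get $\sum_j|\tilde a_j|\le C(1+|\tau|)e^{-c|\tau|}$.

The compactly supported distribution $h\mapsto\sum_ja_j(S_jh)(0)$ therefore has an exponentially decaying Fourier transform. It is a real-analytic function with compact support, so it vanishes. Taking $h=1$ gives $\sum_ja_j\beta_j=0$.

Thus the Fourier series of $(\beta_j)$ is a distribution supported in $\{0,\pi\}$, and $\beta_j=p_0(j)+(-1)^jp_1(j)$ for polynomials $p_0$ and $p_1$. Since $(\beta_j)$ is bounded, both polynomials are constant. □

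## Appendix D
## Proof of Theorem III.6

We may assume that $P$ is a metric, and we work with complex-valued images. Constants may depend on $\Omega$, $\theta_1$, $\theta_2$ and $\varepsilon$.

*a) Nonexpansive operators:* Set $A_i=N_{\theta_i}+\kappa$ and $R=P^{-1}$. Stability means $PA_i+A_iP\succeq0$. Multiplying by $R$ on both sides gives $A_iR+RA_i\succeq0$. For $\eta>0$, the Cayley transform
$$G_i(\eta)=(A_i-\eta)(A_i+\eta)^{-1}$$
is therefore nonexpansive for $\|\cdot\|_R$, as well as for $\|\cdot\|$. By (4), every product $G$ of such transforms satisfies
$$\|Gf\|_{M+\kappa}^2\le\chi_\kappa(P)\,\|f\|_{M+\kappa}^2. \tag{14}$$

Write $E_i=E_{\theta_i}$ and $\ell_i=\ell_{\theta_i}(x\cdot\theta_i)$. Then $N_{\theta_i}=\ell_iE_i$, and multiplication by $\ell_i$ commutes with $E_i$. Hence
$$G_i(\eta)-(2E_i-\mathrm{Id})=-\frac{2\eta}{\ell_i+\kappa+\eta}E_i+\frac{2\kappa}{\kappa+\eta}(\mathrm{Id}-E_i).$$
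If $f$ is supported in $\{\ell_i\ge\delta\}$, it follows that
$$\big\|G_i(\sqrt{\kappa\delta})f-(2E_i-\mathrm{Id})f\big\|\le2\sqrt{\kappa/\delta}\,\|f\|. \tag{15}$$

*b) Two reflections on a cone:* Move the origin to the common minimizer, which is a vertex. Let $\mathcal C$ be the cone generated by $\Omega$, and let $\Gamma=\mathcal C\cap\mathbb S^1$. On $\mathcal C$, both $x\cdot\theta_i$ and the length of the corresponding chord through $x$ are comparable to $|x|$. Let $E_i^{\mathcal C}$ be the chord averages on $L^2(\mathcal C)$, and set
$$U=(2E_1^{\mathcal C}-\mathrm{Id})(2E_2^{\mathcal C}-\mathrm{Id}).$$

The substitution $F(r,\phi)=e^{-r}f(e^{-r}\phi)$ is unitary from $L^2(\mathcal C)$ to $L^2(\mathbb R\times\Gamma)$. It carries the ridge functions of direction $\theta_i$ to the functions $(\phi\cdot\theta_i)^{-1}h(r-\log(\phi\cdot\theta_i))$ with $h\in L^2(\mathbb R)$. After a Fourier transform in $r$, the operator $E_i^{\mathcal C}$ thus acts at frequency $\xi$ as the projection of $L^2(\Gamma)$ onto the line spanned by
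$$e_i(\xi)=(\phi\cdot\theta_i)^{-1-\mathrm i\xi}.$$

Let $\alpha(\xi)\in[0,\pi/2]$ be the angle between these two lines. The function $\log(\phi\cdot\theta_1/\phi\cdot\theta_2)$ has a nonvanishing derivative along $\overline\Gamma$. Hence $\alpha>0$, and $\cos^2\alpha(\xi)\to0$ at infinity by the Riemann–Lebesgue lemma. Moreover, $\cos^2\alpha$ is smooth and is positive at $0$. There is therefore an interval on which $0<\alpha<\pi/2$ and $\alpha'\ne0$.

On this interval, the fibers of $U$ have the simple eigenvalues $e^{\pm2\mathrm i\alpha(\xi)}$. Choose the sign and a small compact subinterval $\Xi$ so that the eigenvalue $e^{\mathrm i\omega(\xi)}$ satisfies
$$\omega'(\Xi)\subset(c_1,c_2),\qquad0<(1-\varepsilon)c_2\le c_1.$$
Let $v(\xi)$ be a smooth unit eigenvector, and let $a\ne0$ be smooth and supported in $\Xi$. Define $\psi_n\in L^2(\mathcal C)$ through
$$F_n(r,\cdot)=\int e^{\mathrm i(r\xi-n\omega(\xi))}a(\xi)v(\xi)\,d\xi,$$
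with $a$ normalized so that $\|\psi_n\|=1$. Then $U\psi_n=\psi_{n-1}$.

For $n\geq1$ and $r\notin[c_1n,c_2n]$, the derivative of the phase has modulus at least $c(|r|+n)$, and its higher derivatives are $O(n)$. Three integrations by parts give $\|F_n(r,\cdot)\|\le C(|r|+n)^{-3}$ there. The restriction $\tilde\psi_n$ of $\psi_n$ to $\{e^{-c_2n}\le|x|\le e^{-c_1n}\}$ therefore satisfies
$$\|\psi_n-\tilde\psi_n\|\le Cn^{-2}. \tag{16}$$

*c) Return to the polygon:* Each reflection changes the range of $|x|$ on a support by at most a bounded factor. For large $n$, computing $U\tilde\psi_n$ thus involves only chords of $\mathcal C$ that are also chords of $\Omega$. Their lengths are at least $\delta_n=ce^{-c_2n}$.

Set $X_n=G_1(\sqrt{\kappa\delta_n})\,G_2(\sqrt{\kappa\delta_n})$. By (15) and (16),
$$\|X_n\tilde\psi_n-\tilde\psi_{n-1}\|\le C\big(n^{-2}+\sqrt\kappa\,e^{c_2n/2}\big).$$
The $X_n$ are nonexpansive in $L^2(\Omega)$, so these errors add. For large $n_0$ and all $n_1>n_0$,
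$$\|X_{n_0+1}\cdots X_{n_1}\tilde\psi_{n_1}-\tilde\psi_{n_0}\|\le C_0\big(n_0^{-1}+\sqrt\kappa\,e^{c_2n_1/2}\big).$$

Fix $n_0$, independently of $\kappa$, so that $C_0/n_0\le\frac18$ and $\|\tilde\psi_{n_0}\|\ge\frac12$. Let $n_1$ be the largest integer with $C_0\sqrt\kappa\,e^{c_2n_1/2}\le\frac18$. Since $\chi_\kappa\ge1$, it suffices to treat $\kappa$ so small that $n_1>n_0$.

Set $G=X_{n_0+1}\cdots X_{n_1}$ and $f=\tilde\psi_{n_1}$. Then $Gf$ lies in the closed ball of radius $\frac14$ about $\tilde\psi_{n_0}$. This fixed ball is weakly compact and does not contain $0$. As $M$ is compact and injective, its quadratic form has a positive minimum there. Hence $\|Gf\|_{M+\kappa}^2\ge c$.

On the other hand, $\|f\|\le1$ and $f$ is supported in a disc of radius $e^{-c_1n_1}\le C\kappa^{c_1/c_2}\le C\kappa^{1-\varepsilon}$. Schur's test applied to the kernel in (1) gives $\|f\|^2_{M+\kappa}\le C\kappa^{1-\varepsilon}$. Inequality (14) now yields $\chi_\kappa(P)\ge c\,\kappa^{-1+\varepsilon}$. □
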